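\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\AVaR}{\operatorname{AV@R}}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rs}{\mathcal{R}_{\sigma}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{Spectral Risk Measures\\ and the Price of Time Consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimizing a spectral risk measure over several stages requires, in general,
decisions that depend on costs already paid. This article determines what is
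lost by ignoring the past, in finite multistage problems with nonnegative
costs. A time consistent rule sees only the remaining problem and one fixed
number, a budget that bounds the optimal risk. For every spectrum, a Bellman
recursion with a nested expected utility achieves the best worst-case ratio of
risk to budget among all such rules, up to a universal constant. This ratio is
finite exactly if the norm of the risk measure is equivalent to an Orlicz
norm. For a spectrum bounded by $\kappa$ it is at most
$(1+o(1))\log\kappa/\log\log\kappa$ as $\kappa\to\infty$, whatever the horizon.
For the Average Value-at-Risk this bound is asymptotically sharp, even among
all Markov policies. Rolling horizon optimization and nested coherent risk
measures lose the full factor $\sup\sigma$ in the worst case.
\end{abstract}

\section{Introduction}

Spectral risk measures \cite{Acerbi} are mixtures of the Average
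Value-at-Risk. Pichler \cite{Pichler} extended the formula of Rockafellar and
Uryasev \cite{RU} to them: every spectral risk measure is an infimum of
expectations, taken over a function $f$. His purpose was to make these
measures accessible to stochastic optimization. In multistage problems the
formula leads to dynamic programming \cite{BO,BG,MK}, but the state has to be
enlarged by the accumulated cost, and an outer minimization over $f$ remains.
Decompositions which update the risk level \cite{PP} enlarge the state as well,
and they can fail for optimization \cite{HDGP}. A decision maker who starts
afresh at a later stage will in general abandon the optimal plan.

There are two customary ways to avoid this. One solves the remaining problem
again at every stage, or one replaces the objective by a composition of
one-step risk measures \cite{Rus}. Both replace the original problem by a
different one. Some change is unavoidable, since law invariance and time
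consistency essentially single out the entropic risk measure \cite{KS}. The
natural question is therefore quantitative: how well can the original risk
measure be minimized by decisions that depend only on the remaining problem?

The closest earlier work is by Iancu, Petrik and Subramanian \cite{IPS}, who
study the best multiplicative bounds between a static and a nested coherent
risk measure on a given tree. Rudloff, Street and Vallad\~ao \cite{RSV} measure
the gap between planned and implemented policies. Entropic criteria admit
optimal Markov policies and have been proposed as substitutes for tail risk
measures \cite{HPG,MBGV}. We know of no earlier result that identifies the best
guarantee over all rules, uniformly in the horizon.

We obtain such a result for finite problems with nonnegative costs. The rules
considered may use a single number fixed at the outset, an upper bound for the
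optimal risk, and their risk is compared with this \emph{budget}. Write
$\kappa$ for the supremum of the spectrum, so that $\kappa=1/(1-\alpha)$ for
$\AVaR_\alpha$.
\begin{enumerate}[label=(\roman*)]
\item For $1<\kappa<\infty$ an explicit Bellman recursion on the original
state space loses at most the factor $\gamma>1$ that solves
$\gamma\log\gamma-\gamma+1=\log\kappa$. Asymptotically
$\gamma\sim\log\kappa/\log\log\kappa$. A suitable budget is found by bisection.
\item For every spectrum, bounded or not, recursions of this type are optimal
up to a universal constant among all time consistent rules, including
randomized rules and rules of unlimited computational power. This is the main
result. It characterizes the spectra for which the loss is finite.
\item For the Average Value-at-Risk the factor $\gamma$ is asymptotically
optimal even among Markov policies tailored to the problem. For bounded spectra
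both customary methods lose $\kappa$, as does ignoring risk altogether.
\item Every policy in a Markov decision process is matched by one deterministic
Markov policy up to the factor $24(1+\log\kappa)$, simultaneously for all law
invariant coherent risk measures bounded by $\kappa$ times the expectation.
\end{enumerate}

The recursions are recursive utilities in the sense of Kreps and Porteus
\cite{KP} (cf.\ \cite{EZ}). Pichler's formula converts their value into a bound
on the risk. Our lower bound is a converse: every rule with a finite guarantee
behaves as if it had fixed one function in that formula in advance. The chains
of choices used to test this function resemble the classical instances for the
online knapsack problem \cite{ZCL}, and the pairwise comparisons which produce
it resemble lower bounds for universal set cover \cite{JLNRS}.

Section~\ref{sec:setting} fixes the setting. The recursion is analyzed in
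Section~\ref{sec:bellman}, and its optimality is proved in
Section~\ref{sec:optimal}. Section~\ref{sec:markov} treats Markov policies.
Section~\ref{sec:implications} compares the recursion with the customary
methods and describes its implementation.

\section{Spectral Risk Measures and Time Consistent Rules}\label{sec:setting}

All random costs in this article are nonnegative and take finitely many values.
We write $S_Y(y)=P(Y>y)$, and $\log$ is the natural logarithm.

\begin{defn}[Spectral Risk Measure]
A \emph{spectrum} is a nondecreasing probability density $\sigma$ on $(0,1)$.
Its \emph{distortion function} is $h(s)=\int_{1-s}^1\sigma(p)\dd p$, and its
risk measure is
\[
\Rs(Y)=\int_0^1F_Y^{-1}(p)\sigma(p)\dd p=\int_0^\infty h\bigl(S_Y(y)\bigr)\dd y .
\]
We set $\kappa=\sup\sigma=\lim_{s\searrow0}h(s)/s\in[1,\infty]$.
\end{defn}

The function $h$ is continuous, concave and nondecreasing, with $h(0)=0$ and
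$h(1)=1$. In particular $h(ts)\ge t\,h(s)$ for $0\le t\le1$. The measure $\Rs$
is monotone, subadditive and positively homogeneous, and
$\E Y\le\Rs(Y)\le\kappa\,\E Y$. It is concave as a function of $S_Y$. As a
mixture of Average Values-at-Risk it is monotone in the increasing convex
order. The measure $\AVaR_\alpha$ itself has $h(s)=\min\{1,\kappa s\}$.

\begin{thm}[Representation as an Infimum, \cite{Pichler}]\label{thm:inf}
For bounded $Y$,
\[
\Rs(Y)=\inf_{f\text{ convex}}\ \E f(Y)+\int_0^1f^*\bigl(\sigma(p)\bigr)\dd p ,
\]
where $f^*$ is the convex conjugate of $f\colon\mathbb R\to\mathbb R$.
\end{thm}

\begin{defn}[Multistage Problem]
Problems are built in finitely many steps, starting from the empty problem
$\emptyset$. A nonempty problem $\tau$ is a finite set of \emph{actions}. An
action is a finitely supported distribution of pairs $(c,\tau')$, where $c\ge0$
is a cost and $\tau'$ is a problem built earlier. A \emph{policy} selects
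actions until $\emptyset$ is reached. It may randomize and use the entire
history. Its total cost is denoted by $C$, and $\opt(\tau)$ is the minimum of
$\Rs(C)$ over all policies.
\end{defn}

This covers every finite scenario tree with finitely many decisions. It also
covers every Markov decision process with finite horizon, finitely many states
and actions, and nonnegative costs. We call such a process an \emph{MDP}. A
\emph{Markov policy} depends only on the current state and time.

\begin{defn}[Price of Time Consistency]
A \emph{time consistent rule} assigns to every nonempty problem a probability
distribution on its actions. It is applied to the remaining problem at every
stage. The rule has the \emph{guarantee} $\Gamma<\infty$ if its total cost
satisfies
\[
\Rs(C)\le\Gamma\qquad\text{in every problem with }\opt(\tau)\le1 .
\]
The \emph{price of time consistency} $\Pi(\sigma)\in[1,\infty]$ is the infimum
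of the guarantees of all rules.
\end{defn}

\begin{rem}
A rule that is restarted at a later stage makes the same decisions. It knows
neither the costs already paid nor the probability of having reached the
present situation. In an MDP it yields a Markov policy, because state and time
determine the remaining problem.

The normalization $\opt\le1$ means that costs are measured in units of a budget
$b\ge\opt$, which is never updated. Section~\ref{sec:implications} shows that
this one number is needed, and how to compute it.
\end{rem}

\section{A Bellman Recursion for Spectral Risk Measures}\label{sec:bellman}

\begin{defn}[Nested Expected Utility]
A \emph{generator} is a positive, nondecreasing, concave and Lipschitz function
$g$ on $[0,\infty)$. Its \emph{utility} $\varphi$ is the convex increasing
bijection of $[0,\infty)$ given by
\[
\varphi^{-1}(u)=\int_0^u\frac{\dd v}{g(v)},\qquad\text{that is,}\qquad
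\varphi'=g(\varphi),\quad\varphi(0)=0 .
\]
With $T_c(u)=\varphi\bigl(c+\varphi^{-1}(u)\bigr)$, its \emph{recursion} is
\begin{equation}\label{eq:bellman}
U(\emptyset)=0,\qquad U(\tau)=\min_{a\in\tau}\ \E_a\,T_c\bigl(U(\tau')\bigr).
\end{equation}
The \emph{greedy rule} fixes a minimizing action for every $\tau$.
\end{defn}

Every continuous, concave, nondecreasing $h\not\equiv0$ on $[0,1]$ with
$h(0)=0$ provides the generator
\begin{equation}\label{eq:gh}
g_h(u)=(1+u)\,h\Bigl(\frac1{1+u}\Bigr),\qquad\text{with}\qquad
\varphi_h^{-1}\Bigl(\frac1r-1\Bigr)=\int_r^1\frac{\dd s}{s\,h(s)}\quad(0<r\le1).
\end{equation}
Indeed, $v\mapsto v\,h(1/v)$ is concave, with slopes in $[0,h(1)]$.

\begin{thm}[Guarantee of the Recursion]\label{thm:upper}
Let $1<\kappa<\infty$, and let $h$ be the distortion function of $\sigma$. The
greedy rule of $g_h$ satisfies, in every problem,
\begin{equation}\label{eq:sandwich}
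\Rs(C)-\log\kappa\ \le\ U(\tau)\ \le\ e^{\opt(\tau)}-1 .
\end{equation}
Let $\gamma=\gamma(\kappa)>1$ solve $\gamma\log\gamma-\gamma+1=\log\kappa$.
Applied to the costs multiplied by $\log\gamma$, the rule has the guarantee
$\gamma$. In particular $\Pi(\sigma)\le\gamma$, and every MDP has a
deterministic Markov policy with $\Rs(C)\le\gamma\cdot\opt$.
\end{thm}

\begin{rem}
For $\AVaR_\alpha$ the generator is $\min\{1+u,\kappa\}$. The utility equals
$e^y-1$ up to $y=\log\kappa$ and continues linearly from there. For
$\alpha=0.95$, $0.99$ and $0.999$ the factor $\gamma$ is below $4.4$, $5.4$ and
$6.7$, while $\kappa=20$, $100$ and $1000$.
\end{rem}

The proof compares the recursion with the law of the total cost. The number of
stages plays no role in this comparison.

\begin{lem}[Comparison]\label{lem:comparison}
Let $g$ be a generator and $\tau$ a problem.
\begin{enumerate}[label=(\roman*)]
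\item The cost of the greedy rule satisfies $\E\varphi(C)\le U(\tau)$.
\item Let $C$ be the cost of any policy, $S=S_C$ and $m=\max C$. If $m=0$, then
$U(\tau)=0$. If $m>0$ and a bounded measurable function $A\ge0$ satisfies
\begin{equation}\label{eq:super}
\int_y^mS(x)\,g\Bigl(\frac{A(x)}{S(x)}\Bigr)\dd x\le A(y)\qquad(0\le y<m),
\end{equation}
then $U(\tau)\le A(0)$.
\item For $g=g_h$ and any policy,
$U(\tau)\le\exp\bigl(\int_0^\infty h(S_C(y))\dd y\bigr)-1$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) The derivative of $\log\varphi'$ is $g'(\varphi)$ almost everywhere, so
$\log\varphi'$ is concave. Hence $T_c'(\varphi(y))=\varphi'(y+c)/\varphi'(y)$ is
nonincreasing in $y$, and $T_c$ is concave and increasing. Let $C'$ be the cost
after the first stage. Jensen's inequality and induction give
\[
\E\varphi(c+C')=\E\,T_c\bigl(\varphi(C')\bigr)
\le\E\,T_c\bigl(\E[\varphi(C')\mid c,\tau']\bigr)
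\le\E\,T_c\bigl(U(\tau')\bigr)=U(\tau).
\]

(ii) The case $m=0$ follows by induction from \eqref{eq:bellman}. Otherwise let
$u\mapsto p(x)u+q(x)$ be the right tangent of $g$ at $A(x)/S(x)$, for
$0\le x<m$. The functions $p$ and $q$ are nonnegative and bounded, and
\[
g(u)\le p(x)u+q(x)\quad(u\ge0),\qquad S\,g(A/S)=pA+qS .
\]
Put $L(y)=\int_0^yp$ and $f(y)=\int_0^yq\,e^{L}$. Fix $u,y,c\ge0$ with
$y+c\le m$. On $[y,y+c]$ the function $w(x)=T_{y+c-x}(u)$ solves $w'=-g(w)$.
Therefore $(e^Lw+f)'=e^L\bigl(pw-g(w)+q\bigr)\ge0$ almost everywhere, and
\[
e^{L(y)}\,T_c(u)+f(y)\le e^{L(y+c)}\,u+f(y+c).
\]
Let $C_t$ be the accumulated cost and $\tau_t$ the remaining problem after $t$
stages of the given policy. By the last inequality and \eqref{eq:bellman},
$e^{L(C_t)}U(\tau_t)+f(C_t)$ is a submartingale. Thus
\[
U(\tau)\le\E f(C)=\int_0^mS\,q\,e^{L}.
\]
Let $B(y)\le A(y)$ denote the left side of \eqref{eq:super}. Then
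$(e^LB)'=e^L(pB-pA-qS)\le-S\,q\,e^L$. As $B(m)=0$, integration yields
$\int_0^mS\,q\,e^L\le B(0)\le A(0)$.

(iii) Take $A(y)=\exp\bigl(\int_y^mh(S)\bigr)-1$. The map
$v\mapsto v\,h(S/v)$ is nondecreasing for $v\ge S$, so
\[
S\,g_h(A/S)=(S+A)\,h\Bigl(\frac S{S+A}\Bigr)
\le(1+A)\,h\Bigl(\frac S{1+A}\Bigr)\le(1+A)\,h(S)=-A' .
\]
Hence \eqref{eq:super} holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The right inequality in \eqref{eq:sandwich} is
Lemma~\ref{lem:comparison}(iii) for an optimal policy.

For the left one, extend $\varphi=\varphi_h$ by zero to the negative axis. Then
$\varphi^*(x)=\int_0^\infty(x-\varphi'(y))_+\dd y$ for $x\ge0$, and
\[
\int_0^1\varphi^*\bigl(\sigma(p)\bigr)\dd p
=\int_0^\infty\max_{0\le s\le1}\bigl(h(s)-s\,\varphi'(y)\bigr)\dd y .
\]
Substitute $y=\int_r^1\dd s/(s\,h(s))$, for which $\varphi'(y)=h(r)/r$. We have
$h(s)\le h(r)+h'(r)(s-r)$ and $h'(r)\le h(r)/r$, so the maximum is at most
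$h(r)-r\,h'(r)$. Consequently
\[
\int_0^1\varphi^*\bigl(\sigma(p)\bigr)\dd p
\le\int_0^1\Bigl(\frac1r-\frac{h'(r)}{h(r)}\Bigr)\dd r=\log\kappa .
\]
Theorem~\ref{thm:inf} and Lemma~\ref{lem:comparison}(i) now give
$\Rs(C)\le U(\tau)+\log\kappa$.

If $\opt(\tau)\le1$ and the costs are multiplied by $\log\gamma$, then
\eqref{eq:sandwich} gives
$\Rs(C)\log\gamma\le\log\kappa+\gamma-1=\gamma\log\gamma$. For an MDP take
$\opt$ as the unit of cost. If $\opt=0$, then $U=0$, and the greedy rule has
cost zero.
\end{proof}

\section{Optimality of the Recursion for Every Spectrum}\label{sec:optimal}

Define $s_0=1$ and, for $i\ge1$, define $s_i$ by $h(s_i)=2^{-i}$. Concavity
gives $s_{i+1}\le s_i/2$. For a bounded sequence
$1\le\lambda_0\le\lambda_1\le\dots$ put
\begin{equation}\label{eq:glambda}
g_\lambda(u)=\frac14\inf_{i\ge0}\ \frac{\lambda_i}{2^i}\,(u+u_i),
\qquad u_i=\frac{e^{-\lambda_i}}{s_i}.
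\end{equation}
This is a generator; it is positive because $s_i\le2^{-i}$ and $\lambda$ is
bounded. Let $\varphi_\lambda$ be its utility, and set
\[
\Lambda(\sigma)=\inf_\lambda\ \sup\bigl\{\Rs(Y)\colon\E\varphi_\lambda(Y)\le1\bigr\}.
\]
This quantity involves neither trees nor policies. The supremum is the Orlicz
norm of $\sigma$ dual to $\varphi_\lambda$.

\begin{thm}[The Price of Time Consistency]\label{thm:main}
For every spectrum,
\[
\frac{\Lambda(\sigma)}{1800}\le\Pi(\sigma)\le\Lambda(\sigma).
\]
More precisely, if any time consistent rule has the guarantee $\Gamma$, then
the greedy rule of some generator \eqref{eq:glambda} has the guarantee
$1800\,\Gamma$.
\end{thm}

Call $\psi\colon[0,\infty)\to[0,\infty)$ a \emph{Young function} if it is
convex, nondecreasing and not identically zero, with $\psi(0)=0$. The norm
$\Rs(|\cdot|)$ is \emph{equivalent to an Orlicz norm} if there are a Young
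function $\psi$ and a constant $K$ such that, for all costs $Y$,
\begin{equation}\label{eq:orlicz}
\Rs(Y)\le1\ \Longrightarrow\ \E\psi(Y)\le1\ \Longrightarrow\ \Rs(Y)\le K .
\end{equation}
This property was studied by Lorentz \cite{Lorentz}.

\begin{cor}[Finite Price]\label{cor:orlicz}
$\Pi(\sigma)<\infty$ if and only if $\Rs(|\cdot|)$ is equivalent to an Orlicz
norm.
\end{cor}

The first step extracts a utility from an arbitrary rule.

\begin{lem}[Revealed Utility]\label{lem:revealed}
Let a time consistent rule have the guarantee $\Gamma$. Then there is a Young
function $\psi$ that satisfies \eqref{eq:orlicz} with $K=2\Gamma$, such that the
cost of the rule obeys $\E\psi(C)\le1$ in every problem with $\opt\le1$.
\end{lem}

\begin{proof}
Let $\mathcal H$ be the convex hull of the survival functions $S_C$ which the
rule produces in problems with $\opt\le1$. Problems without any choice show
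that $\mathcal H$ contains $S_Y$ whenever $\Rs(Y)\le1$. We claim that
\begin{equation}\label{eq:hull}
\int_0^\infty h(S)\le2\Gamma\qquad(S\in\mathcal H).
\end{equation}

Let $S=\sum_ix_iS_i$ be a convex combination, where $S_i$ comes from the
problem $\tau_i$. Let $\tau_{ij}=\tau_{ji}$ be the problem of choosing, at no
cost, between $\tau_i$ and $\tau_j$. Let $q_{ij}$ be the probability that the
rule chooses $\tau_i$ there, so that $q_{ij}+q_{ji}\ge1$.

For fixed $j$ consider the problem in which chance selects $\tau_{ij}$ with
probability $x_i$. Always choosing $\tau_j$ shows that its optimal risk is at
most $1$. The survival function of the rule is at least $\sum_iq_{ij}x_iS_i$.
This sum does not exceed $S$, and concavity of $h$ gives
\[
\Gamma\ge\int_0^\infty h\Bigl(\sum_iq_{ij}x_iS_i\Bigr)\ge\sum_iq_{ij}w_i,
\qquad w_i=\int_{\{S>0\}}x_iS_i\,\frac{h(S)}S .
\]
Multiply by $w_j$ and sum over $j$. With $W=\sum_iw_i=\int h(S)$ we obtain
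$\Gamma W\ge\sum_{i,j}q_{ij}w_iw_j\ge W^2/2$, which is \eqref{eq:hull}.

Now work in the linear span of the functions $\one_{[0,y)}$, $y>0$. Let
\[
\mathcal K=\Bigl\{v\colon\text{for some }S\in\mathcal H,\
\int_t^\infty v\le\int_t^\infty S\text{ for all }t\ge0\Bigr\},\qquad
\mathcal L=\bigl\{S_Y\colon\Rs(Y)>2\Gamma\bigr\}.
\]
Both sets are convex. They are disjoint, by \eqref{eq:hull} and monotonicity in
the increasing convex order. The set $\mathcal K$ is absorbing, because
$s\,\one_{[0,y)}\in\mathcal H$ as soon as $y\,h(s)\le1$. The algebraic
separation theorem therefore provides a linear functional $\omega$ with
$\omega\le1$ on $\mathcal K$ and $\omega\ge1$ on $\mathcal L$.

Put $\psi(y)=\omega(\one_{[0,y)})$, so that $\omega(S_Y)=\E\psi(Y)$. The set
$\mathcal K$ contains the cone of all $v$ with $\int_t^\infty v\le0$ for every
$t$. Hence $\omega\le0$ on this cone. Since
$\int_t^\infty\one_{[0,y)}=(y-t)_+$ is nondecreasing and convex in $y$, so is
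$\psi$. The inclusion $\mathcal H\subset\mathcal K$ gives the assertion on the
rule and the first implication in \eqref{eq:orlicz}. If $\E\psi(Y)\le1$ and
$0<\theta<1$, then $\E\psi(\theta Y)<1$, so $\Rs(\theta Y)\le2\Gamma$. Letting
$\theta\to1$ gives the second implication.
\end{proof}

Whenever \eqref{eq:orlicz} holds we write $z(u)=\max\{y\colon\psi(y)\le u\}$.
This function is nonnegative, nondecreasing and concave. The two implications
give
\begin{equation}\label{eq:z}
z(1/s)\ge\frac1{h(s)}\quad(0<s\le1),\qquad\qquad
\Rs\bigl(z(W)\bigr)\le K\quad\text{if }W\ge0,\ \E W\le1 .
\end{equation}
We also use the following estimate, which results from integrating $h(S_Y)$
over the disjoint intervals $[c\,2^{i-1},c\,2^i)$:
\begin{equation}\label{eq:levels}
P(Y\ge c\,2^i)\ge p_i\ \text{ for all }i\in I
\quad\Longrightarrow\quad\Rs(Y)\ge\frac c2\sum_{i\in I}2^i\,h(p_i).
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:orlicz}]
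Necessity is contained in Lemma~\ref{lem:revealed}. Conversely assume
\eqref{eq:orlicz}, and fix an integer $N>4K$. Suppose that $N$ indices $i$
satisfy $s_i/s_{i+1}\ge N$. Let $Y$ equal $2^i$ with probability $s_i/N$ for
each of them, and zero otherwise. Then $\E\psi(Y)\le1$, because
$s_i\psi(2^i)\le1$. But \eqref{eq:levels} gives $\Rs(Y)\ge N/4>K$, a
contradiction. Hence $D=\sup_i\log(s_i/s_{i+1})$ is finite.

For $s_{i+1}<r\le s_i$, \eqref{eq:gh} and \eqref{eq:z} yield
\[
\varphi_h^{-1}(1/r-1)\le D\sum_{j\le i}2^{j+1}\le\frac{4D}{h(r)}\le4D\,z(1/r).
\]
If $\opt\le1$, then the greedy rule of $g_h$ has $\E\varphi_h(C)\le e-1$ by
Lemma~\ref{lem:comparison}. So $W=(1+\varphi_h(C))/e$ has mean at most $1$, and
$C\le4D\,z(eW)\le4eD\,z(W)$. Thus $\Rs(C)\le4eDK$.
\end{proof}

\begin{rem}[Examples]
The unbounded spectrum $\sigma(p)=-\log(1-p)$ has a finite price, as its norm is
that of the Orlicz space $L\log L$ \cite[Chapter~4]{BS}.

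The proportional hazards measure $h(s)=s^{1/p}$, $p>1$, has an infinite price.
Indeed, put mass $s_i/N$ at $2^i$ for $i=1,\dots,N$, and the rest at zero. Then
$\E\psi(Y)\le1$, and Lemma~\ref{lem:revealed} and \eqref{eq:levels} give
$2\Gamma\ge N^{1-1/p}/2$ for every $N$.

Its truncation $h(s)=\min\{\kappa s,s^{1/p}\}$ has a price of order
$(\log\kappa)^{1-1/p}$, for fixed $p$ and $\kappa\to\infty$. To see this, let
$r_0=\kappa^{-p/(p-1)}$. The preceding lower bound applies with
$N=\lfloor\log_2(1/r_0)/(p+1)\rfloor$. For the upper bound, use the greedy rule
of $g_h$ and write $S_C(y)=r\,x(r)$ at $y=\varphi_h^{-1}(1/r-1)$. Then
\[
\Rs(C)=\int_0^1\frac{h(r\,x(r))}{h(r)}\frac{\dd r}r,\qquad
\int_0^1x(r)\frac{\dd r}r=\E\varphi_h(C)\le e-1 .
\]
The quotient is at most $x(r)$ for $r<r_0$ and at most $x(r)^{1/p}$ otherwise.
H\"older's inequality gives the claim.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
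\emph{Step 1: The upper bound.} Fix a sequence $\lambda$, and let a policy have
$\Rs(C)\le1$ and $m=\max C>0$. Write $S=S_C$ and $t(y)=\int_y^mh(S)\in[0,1]$.
For $y<m$ define
\[
A(y)=\exp\bigl(-\lambda_i(1-t(y))\bigr)\qquad\text{if }s_{i+1}<S(y)\le s_i .
\]
For this $i$ we have $S\,u_i\le e^{-\lambda_i}\le A$ and $2^{-i}\le2h(S)$.
Between the jumps of $S$ it follows that
\[
S\,g_\lambda(A/S)\le\tfrac14\lambda_i2^{-i}(A+S\,u_i)\le\lambda_i\,h(S)\,A=-A' .
\]
At a jump of $S$ the index $i$ does not decrease, so $A$ does not jump upwards.
Thus \eqref{eq:super} holds, and $U(\tau)\le A(0)\le1$. By
Lemma~\ref{lem:comparison} the greedy rule has $\E\varphi_\lambda(C)\le1$
whenever $\opt\le1$. This proves $\Pi\le\Lambda$.

For the remaining steps fix a rule with guarantee $\Gamma\ge1$, and take $\psi$
from Lemma~\ref{lem:revealed}. We construct $\lambda$ such that
$\E\varphi_\lambda(Y)\le1$ implies $\Rs(Y)\le1800\,\Gamma$.

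\medskip\noindent\emph{Step 2: The sequence $\lambda$.} For $k\ge1$ and $i\ge0$
put
\[
a_k=s_k\,\psi(2^{k-3}),\qquad\bar a_i=\sup_{k>i}a_k .
\]
Convexity gives $a_k\le s_k\psi(2^k)/8\le1/8$. Next take any
$N=\lfloor32\Gamma\rfloor+1$ indices $k\ge1$. Put mass $s_k$ at $2^{k-3}$ for
each of them, and the rest at zero. By \eqref{eq:levels} this cost has risk at
least $N/16>2\Gamma$, so the corresponding $a_k$ sum to more than $1$. Hence
$1/(33\Gamma)\le\bar a_i\le1/8$.

Let $\mu_i$ be the largest integer power of $3/2$ with $e^{-\mu_i}\ge\bar a_i$.
The sequence $\mu$ is nondecreasing, and
\begin{equation}\label{eq:mu}
\mu_i\ge\tfrac32,\qquad e^{\mu_i}\le33\Gamma,\qquad
e^{-3\mu_i/2}<\bar a_i\le e^{-\mu_i}.
\end{equation}
Define $\lambda_i=\max_{j\ge i}(2/3)^{j-i}\mu_j$. This is again a nondecreasing
sequence of powers of $3/2$ with $e^{\lambda_i}\le33\Gamma$, and
$\lambda_i=\max\{\mu_i,\frac23\lambda_{i+1}\}$.

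Let $I$ consist of $0$ and of the indices $i\ge1$ with
$\lambda_i>\lambda_{i-1}$. The values $\lambda_i$, $i\in I$, differ from each
other by at least $3/4>\log2$, so
\begin{equation}\label{eq:exceptional}
\sum_{i\in I}e^{\lambda_i}\le66\,\Gamma .
\end{equation}
For $i\notin I$ we have $\lambda_i=\lambda_{i-1}=\mu_{i-1}$. Hence
$a_i\le\bar a_{i-1}\le e^{-\lambda_i}$, that is, $z(u_i)\ge2^{i-3}$. By
concavity of $z$,
\begin{equation}\label{eq:regular}
2^i\min\{1,u/u_i\}\le8\,z(u)\qquad(i\notin I,\ u\ge0).
\end{equation}

\medskip\noindent\emph{Step 3: A chain of choices.} Write $\mu(s)=\mu_i$ for
$s_{i+1}<s\le s_i$. We show that
\begin{equation}\label{eq:chain}
\int_r^1\frac{\dd s}{\mu(s)\,s\,h(s)}\le18\,z(1/r)\qquad(0<r<1).
\end{equation}

Call the finitely many maximal intervals on which $\mu(\cdot)$ is constant
\emph{runs}. A run of the form $(s_k,s_i]$ with value $\mu$ satisfies
$\bar a_k\le e^{-3\mu/2}<\bar a_{k-1}$, by \eqref{eq:mu}. Therefore
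\begin{equation}\label{eq:run}
a_k>e^{-3\mu/2}.
\end{equation}
The last run is $(0,s_i]$, and for its value $\mu$ there are arbitrarily large
$k$ with \eqref{eq:run}. We shorten it to $(s_k,s_i]$ for one such $k>i$ with
$s_k<r$.

In a run $(s_k,s_i]$ with value $\mu$ put $Q=e^{3\mu}\ge90$. Its \emph{nodes}
are the numbers $t=s_kQ^j$ with integer $j\ge1$ and $r\le t\le s_i$. For each
node define a problem $\tau_t$ with two actions. Here ``continue'' means passing
to the problem of the next larger node of any run, or to $\emptyset$ if there is
none.
\begin{itemize}
\item \emph{Pay}: incur the cost $1/(2h(t))$ and continue.
\item \emph{Gamble}: with probability $Q^{1-j}$ incur the cost $2^{k-3}$ and
stop; otherwise continue at no cost.
\end{itemize}
Let $\hat\tau_t$ be the problem which enters $\tau_t$ with probability $t$ and
ends at no cost otherwise.

In $\hat\tau_t$ consider the policy that pays once and gambles from then on.
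Its cost is the sum of three parts. The payment has risk $1/2$. A gamble of the
same run is lost with probability at most $t\sum_{j'>j}Q^{1-j'}\le2s_k$, which
has risk at most $1/4$. A gamble of another run costs at most $2^{i-3}$ and is
lost with probability at most $t\le s_i$, which has risk at most $1/8$. Hence
$\opt(\hat\tau_t)\le1$, and the rule has $\E\psi(C)\le1$ in $\hat\tau_t$.

Let $q_t$ be the probability that the rule gambles at the root of $\tau_t$.
Then
\[
1\ge t\,q_t\,Q^{1-j}\,\psi(2^{k-3})=q_t\,Q\,a_k ,
\]
so $q_t\le e^{-3\mu/2}\le1/9$ by \eqref{eq:run}. By time consistency the rule
uses the same $q_t$ however $\tau_t$ is reached. Start it at the smallest node
$t_0$. The numbers $e^{-3\mu/2}$ of different runs differ by factors of at least
$3$. So the rule ever loses a gamble with probability at most
\[
\sum_{\text{runs}}e^{-3\mu/2}\frac Q{Q-1}\le\frac19\cdot\frac32\cdot\frac{90}{89}<\frac14 .
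\]
Each payment is thus made with probability at least
$\frac34\cdot\frac89=\frac23$. The expected cost $\bar c$ of the rule in
$\tau_{t_0}$ is therefore at least $\frac13\sum_t1/h(t)$. Jensen's inequality in
$\hat\tau_{t_0}$ gives $t_0\,\psi(\bar c)\le1$, and we conclude that
\[
\sum_t\frac1{h(t)}\le3\,z(1/r).
\]
This is trivially true if there are no nodes.

For a run that meets $[r,1]$ put $b=\max\{r,s_k\}$. Its part in $[r,1]$ is
covered by $[b,Qb]$ and the intervals $[t,Qt]$ of its nodes. These contribute at
most $3/h(b)$ and $3/h(t)$, respectively, to the integral in \eqref{eq:chain}.
With at most one exception, which equals $1/h(r)$, the numbers $1/h(b)$ are
distinct powers of two not exceeding $1/h(r)$. Their sum is at most
$3/h(r)\le3\,z(1/r)$ by \eqref{eq:z}. This proves \eqref{eq:chain}.

\medskip\noindent\emph{Step 4: Comparing the two utilities.} With
$\beta_i=2^i/\lambda_i$ we have
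\[
\varphi_\lambda^{-1}(u)=4\int_0^u\sup_{i\ge0}\frac{\beta_i}{v+u_i}\dd v .
\]
Note that $\beta_{i+1}\ge\frac43\beta_i$. If $v\ge1/s_{i+1}$, then
$u_{i+1}\le e^{-3/2}v\le v/3$, so the term $i+1$ dominates the term $i$. Only
indices with $v<1/s_{i+1}$ therefore matter. Put
$M(u)=\sup_i2^i\min\{1,u/u_i\}$. We split these indices into three groups and
bound the contribution of each to the integral.
\begin{itemize}
\item The index with $1/s_i\le v<1/s_{i+1}$ occurs only for $v\ge1$. Its term is
at most $1/\bigl(v\,\mu(1/v)\,h(1/v)\bigr)$. By \eqref{eq:chain} it contributes
at most $18\,z(u)$.
\item An index with $v<1/s_i$ and $u_i\le u$ contributes at most
$\beta_i\log(1+e^{\lambda_i})\le2^{i+1}$. Since $2^i\le M(u)$ for these indices,
their total is at most $4M(u)$.
\item The indices with $u_i>u$ together contribute at most
$u\sup_{i\colon u_i>u}\beta_i/u_i\le M(u)$.
\end{itemize}
Hence $\varphi_\lambda^{-1}\le72\,z+20\,M$, and \eqref{eq:regular} gives
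\[
\varphi_\lambda^{-1}(u)\le232\,z(u)+20\sum_{i\in I}2^i\min\{1,u/u_i\}.
\]

Finally let $W=\varphi_\lambda(Y)$ have mean at most $1$. For $0\le X\le1$
Jensen's inequality gives $\Rs(X)=\int_0^1h(S_X)\le h(\E X)$. Thus
\[
\Rs\bigl(2^i\min\{1,W/u_i\}\bigr)\le2^i\,h\bigl(\min\{1,e^{\lambda_i}s_i\}\bigr)\le e^{\lambda_i}.
\]
By subadditivity, \eqref{eq:z} and \eqref{eq:exceptional},
\[
\Rs(Y)\le232\cdot2\Gamma+20\cdot66\,\Gamma\le1800\,\Gamma .
\]
So $\Lambda\le1800\,\Gamma$, and by Step~1 the greedy rule of $g_\lambda$ has the
guarantee $1800\,\Gamma$.
\end{proof}

\section{Markov Policies}\label{sec:markov}

A Markov policy can be tailored to the entire MDP, so it is more powerful than a
rule. For the Average Value-at-Risk this brings no asymptotic advantage in the
worst case.

\begin{thm}[Sharp Price for the Average Value-at-Risk]\label{thm:avar}
Let $\kappa=1/(1-\alpha)$ and $0<\varepsilon\le1$, and let $k\ge3$ be an odd
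integer with $(12k/\varepsilon)^k\le\kappa$. There is an MDP with
$\opt\le1+\varepsilon$ in which every randomized Markov policy has
$\AVaR_\alpha(C)\ge k$.

Consequently, as $\alpha\to1$, both the price of time consistency of
$\AVaR_\alpha$ and the worst ratio, over all MDPs, between the best Markov
policy and the best policy are
\[
(1+o(1))\,\frac{\log\kappa}{\log\log\kappa}.
\]
\end{thm}

\begin{proof}
Choose $n$ with $H_n=\sum_{j\le n}1/j\ge2k\,3^k$, and put
$\nu=\varepsilon/(4k)$. A first alarm occurs at a time that is uniform on
$\{1,\dots,n\}$. At an alarm at time $t$ there are two actions.
\begin{itemize}
\item \emph{Pay}: incur the cost $1$. With probability $1-\nu$ the process ends.
Otherwise a delay $j\in\{1,\dots,n\}$ is drawn with probability $1/(jH_n)$. The
next alarm occurs at time $t+j$, and the process ends if $t+j>n$.
\item \emph{Gamble}: incur the cost $4k$ with probability $1/\kappa$, and end
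the process in either case.
\end{itemize}
Waiting states without cost or choice make this an MDP with a single alarm state
at each time. Paying at the first alarm and gambling at the second has risk at
most $1+4k\nu=1+\varepsilon$.

A Markov policy is a vector $x\in[0,1]^n$, where $x_t$ is the probability of
paying at time $t$. If $\sum_tx_t\le3n/4$, the policy loses a gamble at the
first alarm with probability at least $1/(4\kappa)$, so its risk is at least
$k$. Otherwise Lemma~\ref{lem:hilbert} in the Appendix shows that it pays at
least $k$ times with probability at least
$\nu^{k-1}3^{-k}\ge(\varepsilon/(12k))^k\ge1/\kappa$. Again its risk is at least
$k$.

Rules yield Markov policies, so both quantities in the theorem lie between
$k/(1+\varepsilon)$ and $\gamma(\kappa)$. For fixed $\varepsilon$ the largest
admissible $k$ is asymptotic to $\log\kappa/\log\log\kappa$, and so is
$\gamma(\kappa)$. Let $\varepsilon\to0$.
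\end{proof}

Derman and Strauch \cite{DS} showed that every policy has a randomized Markov
counterpart with the same expected cost. The recursion provides a risk averse
analogue. By Theorem~\ref{thm:avar} its factor is optimal up to
$O(\log\log\kappa)$.

\begin{thm}[One Markov Policy for Many Risk Measures]\label{thm:all}
Let $C$ be the cost of any policy in an MDP, and let $1<\kappa<\infty$. There is
a deterministic Markov policy whose cost $C'$ satisfies
\[
\mathcal R(C')\le24\,(1+\log\kappa)\,\mathcal R(C)
\]
simultaneously for all law invariant coherent risk measures $\mathcal R$ (on
$L^\infty$ of an atomless space) with $\mathcal R(Y)\le\kappa\,\E Y$ for
$Y\ge0$.
\end{thm}

\begin{proof}
If $\E C=0$, minimize the expected cost. Otherwise normalize $\E C=1$, and put
\[
m(s)=\AVaR_{1-s}(C),\qquad G(s)=s\,m(s)=\int_0^\infty\min\{s,S_C(y)\}\dd y .
\]
Both functions are continuous, $m$ is nonincreasing and $G$ is nondecreasing.
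Choose $r$ with $G(r)=1/\kappa$, and let $J\ge1$ be minimal with $m(r)\le2^J$.
Choose $1=r_0>r_1>\dots>r_J=r$ with $m(r_j)=2^j$ for $j<J$. Set
\[
\ell_j=\log\frac{G(r_{j-1})}{G(r_j)},\qquad
h(s)=s+\sum_{j=1}^J\ell_j\,\frac{\min\{s,r_j\}}{G(r_j)} .
\]
Then $\int h(S_C)=1+\log\kappa$. Apply the greedy rule of $g_h$ to the costs
multiplied by $\theta=\log2/(1+\log\kappa)$. By Lemma~\ref{lem:comparison} its
cost satisfies $\E\varphi_h(\theta C')\le1$.

The inequality $\ell\ge1-e^{-\ell}$ gives
$\ell_i/G(r_i)\ge1/G(r_i)-1/G(r_{i-1})$. Summing over $i\le j$ shows
$h(r_j)\ge r_j/G(r_j)$, and the $j$th term alone shows
$h(r_j)\ge\ell_j\,r_j/G(r_j)$. Thus $h(r_j)\ge2^{-j}\max\{1,\ell_j\}$. Moreover
$\log(r_{j-1}/r_j)\le\ell_j+\log2$, so
\[
\int_{r_j}^{r_{j-1}}\frac{\dd s}{s\,h(s)}\le2^{j+1}.
\]
As $\varphi_h'\ge1$, it follows from \eqref{eq:gh} that for
$r_j\le s\le r_{j-1}$
\[
\varphi_h^{-1}(1/s)\le1+\sum_{i=1}^j2^{i+1}\le2^{j+2}\le8\,m(s).
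\]
Jensen's inequality on the upper tail of mass $s$ gives
$\varphi_h\bigl(\theta\AVaR_{1-s}(C')\bigr)\le1/s$. With $K=12(1+\log\kappa)$ we
obtain $s\AVaR_{1-s}(C')\le K\,G(s)$ for $s\ge r$. The left side is
nondecreasing in $s$, so
\[
s\AVaR_{1-s}(C')\le K\bigl(G(s)+1/\kappa\bigr)\qquad(0<s\le1).
\]

For a spectrum $\sigma\le\kappa$ we have
$\Rs(Y)=\int s\AVaR_{1-s}(Y)\,\eta(\mathrm ds)$, with a measure $\eta$ on
$(0,1]$ of mass $\sup\sigma\le\kappa$. Hence
$\Rs(C')\le K(\Rs(C)+1)\le2K\,\Rs(C)$. By Kusuoka's theorem \cite{Kusuoka},
$\mathcal R$ is a supremum of mixtures of Average Values-at-Risk. The bound
$\mathcal R\le\kappa\,\E$, applied to indicators, forces each mixture to be a
spectral risk measure with $\sigma\le\kappa$. Taking the supremum completes the
proof.
\end{proof}

\section{Implications for Stochastic Optimization}\label{sec:implications}

\subsection*{The Customary Formulations}

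Minimizing the expected cost has the guarantee $\kappa$, because
$\E\le\Rs\le\kappa\,\E$. The two standard risk averse methods do not improve on
this in the worst case.

\begin{prop}\label{prop:customary}
Let $1<\kappa<\infty$.
\begin{enumerate}[label=(\roman*)]
\item The rolling horizon rule, which takes the first action of an
$\Rs$-optimal policy for the remaining problem, has no guarantee below $\kappa$.
\item The same holds for every recursion $V_t=\min_a\rho_t(c+V_{t+1})$ with law
invariant coherent risk measures $\rho_t$, even if these depend on the stage and
the horizon.
\item If a time consistent rule achieves $\Rs(C)\le\Gamma\opt(\tau)$ in all
problems, that is, without a budget, then $\Gamma\ge\sqrt\kappa/2$.
\end{enumerate}
\end{prop}

\begin{proof}
For $b>1$ let $\tau$ offer the sure cost $1$, or the cost $b/h(p)$ with
probability $p$. The two risks are $1$ and $b$. If $\tau$ is entered with
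probability $s$ only, they become $h(s)$ and $b\,h(sp)/h(p)$. Their quotient
tends to $h(p)/(bp)$ as $s\to0$, which is close to $\kappa/b$ for small $p$.

The rolling horizon rule takes the sure cost and is invariant under scaling, so
$b\to1$ proves (i). For (iii) let $b=\sqrt\kappa$. A rule which takes the lottery
with probability at least $1/2$ loses the factor $b/2$ in $\tau$. Any other rule
loses almost $h(p)/(2bp)$ when $\tau$ is entered rarely. Let $p\to0$.

For (ii) fix $0<p,\delta<1$ and offer the following options at stage $0$. The
first incurs the cost $1/(Tp)$ with probability $p$, independently at each of
the stages $1,\dots,T$. For each $t$ a further option incurs the cost
$(1-\delta)/p$ with probability $p$, at stage $t$ only. Let
$m_t=\rho_t(\one_E)/p\ge1$, where $P(E)=p$. The nested values are
$\frac1T\sum_tm_t$ and $(1-\delta)m_t$. So the recursion selects a single
lottery, whose risk is $(1-\delta)h(p)/p$. The cost of the first option is
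bounded by $1/p$ and tends to $1$ in probability as $T\to\infty$, so its risk
tends to $1$. Rescale the costs and let $p,\delta\to0$.
\end{proof}

\subsection*{Implementation}

Consider an MDP with $\opt>0$ and a spectrum with $1<\kappa<\infty$. For a trial
budget $b$, the recursion of Theorem~\ref{thm:upper} reads
\[
V_t(x)=\min_a\ \varphi_h^{-1}\Bigl(\E\,\varphi_h\Bigl(\frac{\log\gamma}b\,c+V_{t+1}(x')\Bigr)\Bigr),
\qquad V_T=0,
\]
where $c$ and $x'$ are the cost and the next state under the action $a$. This is
one backward pass over the original states.

The root value $U_b=\varphi_h(V_0)$ is continuous and nonincreasing in $b$, and
it tends to infinity as $b\to0$. By \eqref{eq:sandwich} it is at most $\gamma-1$
for $b\ge\opt$. Bisection therefore locates the smallest $b^*$ with
$U_{b^*}\le\gamma-1$. By \eqref{eq:sandwich} again, the greedy policy for $b^*$
satisfies
\[
b^*\le\opt\le\Rs(C)\le\gamma\,b^* .
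\]
The method thus returns a deterministic Markov policy together with a lower
bound that certifies its quality. The search over functions in
Theorem~\ref{thm:inf} is replaced by a search over one number, at the price of
the factor $\gamma$.

\section{Summary}

For finite problems with nonnegative costs and a given budget, this article
determines the price of time consistency of every spectral risk measure up to a
universal constant. Nested expected utility attains it up to that constant, and
it is finite precisely for the measures of Orlicz type. For the Average
Value-at-Risk it is asymptotic to $\log\kappa/\log\log\kappa$, where
$\kappa=1/(1-\alpha)$, and this is also the worst-case loss of the best Markov
policy.

For other spectra our lower bounds concern time consistent rules. We do not
determine whether Markov policies tailored to a given MDP can do substantially
better for them.

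\appendix
\section*{Appendix}

The delays in the proof of Theorem~\ref{thm:avar} make the alarm times almost
reversible, so that a Markov policy cannot use the clock to count alarms. The
following estimate expresses this.

\begin{lem}\label{lem:hilbert}
Let $k\ge3$ be odd and $H_n\ge2k\,3^k$. For $1\le t,t'\le n$ put
$K_{tt'}=1/\bigl((t'-t)H_n\bigr)$ if $t'>t$, and $K_{tt'}=0$ otherwise. If
$x\in[0,1]^n$ and $\sum_tx_t\ge3n/4$, then
\[
\frac1n\sum_{t_1,\dots,t_k}x_{t_1}K_{t_1t_2}x_{t_2}\cdots K_{t_{k-1}t_k}x_{t_k}\ge3^{-k}.
\]
\end{lem}

\begin{proof}
Let $v_t=\sqrt{x_t}$ and $D=\operatorname{diag}(v)$. The sum equals
$v^\top(DKD)^{k-1}v$. All row and column sums of $K$ are at most $1$, so $K$ and
$\bar K=(K+K^\top)/2$ have operator norm at most $1$. By Hilbert's inequality
\cite[Theorem~294]{HLP}, the matrix with entries $1/(t'-t)$ off the diagonal and
zeros on it has norm at most $\pi$. Hence $\|K-\bar K\|\le\pi/(2H_n)$, and
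\[
\bigl\|(DKD)^{k-1}-(D\bar KD)^{k-1}\bigr\|\le\frac{k\pi}{2H_n}\le3^{-k}.
\]
The entries of $K$ sum to $n-n/H_n\ge5n/6$. From
$x_tx_{t'}\ge1-(1-x_t)-(1-x_{t'})$ we get
\[
v^\top D\bar KD\,v=x^\top Kx\ge\frac{5n}6-\frac n2=\frac n3\ge\frac{|v|^2}3 .
\]
The matrix $D\bar KD$ is symmetric and $k-1$ is even. The spectral theorem and
Jensen's inequality thus give $v^\top(D\bar KD)^{k-1}v\ge3^{1-k}|v|^2$. Since
$|v|^2\ge3n/4$, the sum is at least
$\frac{3n}4\,(3^{1-k}-3^{-k})\ge n\,3^{-k}$.
\end{proof}

\end{document}
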